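# The Sample Complexity of Low-Rank Optimal Transport via Matching Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport restricts the transport plan to be a mixture of $r$ product measures. Scetbon and Cuturi showed that its plug-in estimate from $n$ samples exceeds the true value by at most $O(\sqrt{r/n})$, and left open the matching bound in the other direction. We answer their question by comparing population and empirical plans through the kernel mean embeddings of their components. An approximate representer theorem transfers any factorization between a distribution and its sample, with a small error in maximum mean discrepancy. This gives a two-sided, dimension-free rate of $\sqrt{r/n}$, up to logarithms, for every bounded cost. The logarithms in $r$ cannot be removed, and we determine them exactly. At any fixed small accuracy, the plug-in estimator needs $\Theta(r\log r)$ samples for the squared Euclidean cost and $\Theta(r\log^2r)$ samples for general bounded costs. The second lower bound holds for all estimators.

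## 1 Introduction

Low-rank couplings are a standard way of scaling optimal transport (OT) to large datasets [3, 5, 6]. They were first proposed for a statistical reason [2]. Ordinary OT suffers from the curse of dimensionality, and a plan that routes all mass through $r$ clusters should be easier to estimate.

Let $L_r$ be the least cost of a rank-$r$ plan between two distributions, and let $\hat L_r$ be the same quantity computed from $n$ samples of each. Scetbon and Cuturi [4, Section 4] proved that $\hat L_r\le L_r+O(\sqrt{r/n})$ with high probability, up to a term of order $n^{-1/2}$ that depends on the optimal weights. They point out that a complete theory also needs a matching lower bound on $\hat L_r$, which they leave open. This is the direction that rules out overfitting. There are two obstacles to proving it:

- The upper bound only requires moving one fixed plan onto the sample. The lower bound requires extending a data-dependent plan to the population, with the same rank and with exact marginals.
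- The problem is non-convex, its clusters may have arbitrarily small mass, and the cost need not have any smoothness.

Our starting point is an idea of Nath and Jawanpuria [1], developed for OT without a rank constraint. They represent a plan by its kernel mean embedding and match distributions only in maximum mean discrepancy (MMD), where convergence does not depend on the dimension. We apply this matching to all $r$ components of a plan at once. This has three benefits:

1. The cost of a rank-$r$ plan depends only on the weights and embeddings of its components.
2. Finding components with prescribed weights and nearly prescribed embeddings is a convex problem, although low-rank OT is not.
3. If the kernel may depend on the opposite marginal, then every bounded cost has an embedding.

The main result is summarized below. The table gives the worst-case number of samples that $\hat L_r$ needs for a fixed, sufficiently small additive error.

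| Guarantee | Costs | Samples |
|---|---|---|
| No overestimation | bounded | $\Theta(r)$, cf. [4] |
| Two-sided | squared Euclidean, or embeddable in a Hilbert space | $\Theta(r\log r)$ |
| Two-sided | bounded | $\Theta(r\log^2 r)$, optimal among all estimators |

Low-rank OT is therefore free of the curse of dimensionality in both directions. However, the exact mirror image of the $\sqrt{r/n}$ bound is false, even for the squared Euclidean cost.

## 2 Background on Low-Rank OT and Kernel Embeddings

### Low-rank optimal transport

Let $\mu,\nu$ be probability measures on standard Borel spaces $\mathcal X,\mathcal Y$, and let $r\ge2$. A *rank-$r$ plan* is a measure
$$\pi=\sum_{k=1}^r\lambda_k\,\mu_k\otimes\nu_k,\qquad \sum_k\lambda_k\mu_k=\mu,\qquad \sum_k\lambda_k\nu_k=\nu,$$
where the $\mu_k,\nu_k$ are probability measures and $\lambda_k>0$. Components may repeat, so plans of smaller rank are included. For a cost $c$, the low-rank OT value is
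$$L_r(\mu,\nu)=\inf\Big\{\int c\,d\pi:\ \pi\text{ a rank-}r\text{ plan}\Big\}.\tag{1}$$
We often use the fact that $\mu_k\le\mu/\lambda_k$ and $\nu_k\le\nu/\lambda_k$.

**Statistical setting.** We observe independent i.i.d. samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with empirical measures $\hat\mu,\hat\nu$. We write $L_r=L_r(\mu,\nu)$ and $\hat L_r=L_r(\hat\mu,\hat\nu)$. The letter $C$ denotes an absolute constant that may change from line to line.

### Kernel mean embeddings

Let $\phi$ be a bounded measurable map from $\mathcal X$ to a separable Hilbert space $\mathcal H$. It is the feature map of the kernel $\langle\phi(x),\phi(x')\rangle$. The mean embedding of a probability measure $\alpha$ is $m(\alpha)=\int\phi\,d\alpha$.

A *test set* is a nonempty, closed, bounded, convex, symmetric set $\mathcal W\subset\mathcal H$ such that $|\langle w,\phi(x)\rangle|\le1$ for all $w\in\mathcal W$ and $x\in\mathcal X$. It defines
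$$\mathrm{MMD}_{\mathcal W}(\alpha,\alpha')=\sup_{w\in\mathcal W}\langle w,m(\alpha)-m(\alpha')\rangle .$$
When $\|\phi\|\le 1$, the unit ball is a test set and gives the usual MMD [7].

## 3 Proposed Methodology

The first assumption below is only a normalization, and it is in force throughout. The second is used only where stated.

**Assumption 1.** The cost $c:\mathcal X\times\mathcal Y\to[0,1]$ is measurable.

**Assumption 2.** The cost is *embeddable*: $c(x,y)=\Gamma\langle\phi_1(x),\phi_2(y)\rangle$ for some $\Gamma>0$ and feature maps with $\|\phi_1\|,\|\phi_2\|\le1$.

Under Assumption 2 we follow [1] and replace a plan by its cross-covariance operator
$$\mathcal U=\int\phi_1\otimes\phi_2\,d\pi=\sum_k\lambda_k\,m_1(\mu_k)\otimes m_2(\nu_k).$$
Let $\mathcal E_r(\mu,\nu)$ be the set of these operators over all rank-$r$ plans. Then (1) becomes
$$L_r(\mu,\nu)=\Gamma\inf\{\operatorname{tr}\mathcal U:\ \mathcal U\in\mathcal E_r(\mu,\nu)\}.\tag{2}$$
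So it suffices to show that the non-convex sets $\mathcal E_r(\hat\mu,\hat\nu)$ and $\mathcal E_r(\mu,\nu)$ are close.

### 3.1 Embedding an arbitrary cost

Without Assumption 2 we change one marginal at a time. While $\nu$ is held fixed, we use
$$\phi(x)=c(x,\cdot)\in L^2(\nu),\qquad \mathcal W_D=\{w:\ \|w\|_{L^1(\nu)}\le1,\ \|w\|_{L^\infty(\nu)}\le D\},\tag{3}$$
where $D\ge1$. The kernel is $\int c(x,y)c(x',y)\,d\nu(y)$.

The cost of the $k$-th component is $\langle d\nu_k/d\nu,\ m(\mu_k)\rangle$, and $d\nu_k/d\nu\in\mathcal W_D$ whenever $\lambda_k\ge1/D$. Hence $\mathrm{MMD}_{\mathcal W_D}$ controls the cost of all components outside a set of total weight at most $r/D$. This kernel is used only in the analysis and is never computed.

### 3.2 Statistical analysis of the plug-in estimator

Write
$$\eta_1=\sqrt{\frac{r\log r}{n}},\qquad\eta_2=\sqrt{\frac{r\log^2 r}{n}},\qquad \ell(\eta)=\log(e+1/\eta).$$

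**Theorem 1.** *The following hold for all $\mu,\nu$ and $r\ge2$.*

*(a) For every $n$,*
$$\mathbb E|\hat L_r-L_r|\le C\min\Big\{\eta_2\,\ell(\eta_2)^{3/2},\ r\sqrt{\log(rn)/n}\Big\}.$$
*If $\Delta=L_{r-1}-L_r>0$, then also $\limsup_n\sqrt n\,\mathbb E|\hat L_r-L_r|\le Cr\sqrt{\log(e/\Delta)}$.*

*(b) Under Assumption 2, for every $n$,*
$$\mathbb E|\hat L_r-L_r|\le C\,\Gamma\min\big\{\eta_1\,\ell(\eta_1),\ r/\sqrt n\big\}.$$
*The same bound, without the factor $\Gamma$, holds for the expected Hausdorff distance in trace norm between $\mathcal E_r(\hat\mu,\hat\nu)$ and $\mathcal E_r(\mu,\nu)$.*

*(c) For every $n$, $\mathbb E\hat L_r\le L_r+\sqrt{r/n}$. Moreover, $\mathbb P(|\hat L_r-\mathbb E\hat L_r|>t)\le2e^{-nt^2}$ for all $t>0$.*

Parts (a) and (b) supply the direction left open in [4]. Part (c) turns them into high-probability bounds. It also recovers the one-sided bound of [4] with no dependence on the optimal weights. The proof is in Appendix A and rests on the next theorem.

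### 3.3 An approximate representer theorem

For a test set $\mathcal W$, let $\mathcal F$ be the class of functions
$$F_{w,g}(x)=\max_{k\le r}\big(\langle w_k,\phi(x)\rangle+g_k\big),\qquad w_k\in\mathcal W,\quad g\in[-2,0]^r,\quad\max_kg_k=0 .$$
These take values in $[-1,1]$. Put $\|\mu-\mu'\|_{\mathcal F}=\sup_{F\in\mathcal F}|\int F\,d(\mu-\mu')|$.

**Theorem 2.** *Let $\mu=\sum_{k\le r}\lambda_k\mu_k$ be a mixture with positive weights, and let $\mu'$ be any probability measure on $\mathcal X$. Then $\mu'$ is a mixture $\sum_k\lambda_k\mu_k'$ with the same weights such that*
$$\sum_k\lambda_k\,\mathrm{MMD}_{\mathcal W}(\mu_k,\mu_k')\le\|\mu-\mu'\|_{\mathcal F}.$$

Taking $\mu'=\hat\mu$, the embeddings of any population components are approximated by convex combinations of the $\phi(x_i)$. Exchanging the two measures, any clustering of the sample extends to the population, however it was chosen. The weights are preserved exactly, so the new components can be paired with the old $\nu_k$ without changing the rank or the other marginal. The proof, in Appendix B, dualizes the matching problem.

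### 3.4 Optimality of the dependence on the rank

The rates $\eta_1$ and $\eta_2$ contain logarithms of $r$ that are absent from Theorem 1(c). Both are necessary.

**Theorem 3.** *There is $c_0>0$ such that the following holds for all large $r$. There are probability measures $\mu,\nu$ on the unit ball of $\mathbb R^d$, with $d\le C\log r$, such that for $c(x,y)=\frac14\|x-y\|^2$ and $n=\lfloor c_0r\log r\rfloor$,*
$$\mathbb E\hat L_r\le L_r-2^{-19}.$$

Here $\sqrt{r/n}\to0$, so no dimension-free bound $\hat L_r\ge L_r-O(\sqrt{r/n})$ can hold.

The proof is in Appendix C. In the construction, each point lies in polynomially many cheap clusters, all too small to be useful in the population. Some of them receive far more than their share of the sample, and the empirical plan selects those. Algebraic-geometry codes realize this structure in Euclidean space with a constant gap between cheap and expensive pairs.

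**Theorem 4.** *There is $c_0>0$ such that the following holds for all large $r$. There are finite sets $\mathcal X,\mathcal Y$, a cost with values in $\{0,1\}$, and a measure $\nu$ such that every estimator $\tilde L$ based on $n\le c_0r\log^2r$ samples satisfies*
$$\sup_\mu\mathbb E|\tilde L-L_r(\mu,\nu)|\ge1/20 .$$
*This holds even if $c$ and $\nu$ are known.*

The proof is in Appendix D. The cheap clusters are now linear subspaces over a finite field. There are $e^{\Theta(\log^2r)}$ of them, which allows a planted cluster with $c_0\log^2r$ sample points to go unnoticed.

For a class of instances, let $n^*(r,\varepsilon)$ be the least $n_0$ such that $\mathbb E|\hat L_r-L_r|\le\varepsilon$ for all $n\ge n_0$ and all instances in the class. Theorems 1, 3 and 4 give the following.

**Corollary 5.** *Fix $0<\varepsilon<2^{-19}$. Then $n^*(r,\varepsilon)=\Theta(r\log r)$ for the cost $\frac14\|x-y\|^2$ on Euclidean unit balls of arbitrary dimension. For costs with values in $[0,1]$, $n^*(r,\varepsilon)=\Theta(r\log^2r)$.*

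### 3.5 Some special cases

**Distance and kernel costs.** On the unit ball of a Hilbert space,
$$\|x-y\|^2=\big\langle(\|x\|^2,1,\sqrt2x),\ (1,\|y\|^2,-\sqrt2y)\big\rangle,$$
so $\frac14\|x-y\|^2$ is embeddable with $\Gamma=1$. By Schoenberg's embedding, so is $\frac14\|x-y\|^p$ for $0<p\le2$. A cost in the tensor product of two RKHSs with normalized kernels, as assumed in [1], is embeddable with $\Gamma$ at most its norm.

**General metrics.** In Theorem 4, put distance $1+c(x,y)$ between $x\in\mathcal X$ and $y\in\mathcal Y$, and distance $1$ between distinct points on the same side. This is a metric on the disjoint union. So the $r\log^2r$ lower bound also holds for metric costs of diameter $2$.

**Dependence on the accuracy.** Let $\mu=\nu$ be uniform on $r$ orthonormal vectors, with $c=\frac14\|x-y\|^2$. Then $L_r=0$, while $\hat L_r\ge\frac12\mathrm{TV}(\hat\mu,\hat\nu)$ has mean at least of order $\sqrt{r/n}$ for $n\ge r$. Thus Theorem 1 is sharp jointly in $r$ and $n$, up to logarithms.

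**Low-rank Gromov–Wasserstein.** For kernels $k_1,k_2$ bounded by $1$,
$$\iint\big(k_1(x,x')-k_2(y,y')\big)^2\,d\pi\,d\pi=\|\Sigma_1\|_{\rm HS}^2+\|\Sigma_2\|_{\rm HS}^2-2\|\mathcal U\|_{\rm HS}^2 .$$
Here $\Sigma_1,\Sigma_2$ are the uncentered covariance operators of the marginals, which are estimated at rate $n^{-1/2}$. The Hausdorff bound in Theorem 1(b) therefore gives the same rates for the minimum of this objective over rank-$r$ plans, a problem studied in [6].

## 4 Related Work

The closest work is [4], which proves consistency and the one-sided bound discussed above. Forrow et al. [2] prove a two-sided bound of order $\sqrt{r^3d\log r/n}$ for a surrogate, the barycenter problem with $r$ atoms and squared Euclidean cost in $\mathbb R^d$. Portales, Pauwels and Cazelles [8] improve the dependence on $r$ for such barycenters. These two results concern a different objective from (1) and are finite-dimensional.

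When $\mathcal W$ is a Hilbert ball, $\mathcal F$ is essentially the loss class of $k$-means. Our empirical-process estimates for that case are of a known type [9, 10, 11], and the Gaussian perturbation we use is related to that of Appert and Catoni [11]. For $k$-means itself, a bound without $\log n$ is given in [12]. Our contribution to the upper bounds is the reduction of (1) to this class and its extension to arbitrary costs.

Changing one marginal at a time is reminiscent of sampling arguments for dense constraint satisfaction [13]. The rate $n^{-1/2}$ was recently obtained there for fixed alphabets [14, 15, 16]. Written in that form, (1) has balance constraints and unbounded, solution-dependent payoffs $c/\lambda_k$, so those results do not give Theorem 1.

The lower bounds draw on several earlier ideas. Extra logarithms for $k$-fold unions are known in VC theory [17, 18], where no margin is required. Rubinstein [19] used algebraic-geometry codes to create constant gaps between inner products. Poissonization combined with moment matching is standard in functional estimation [20].

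## 5 Conclusions

Matching the mean embeddings of the components of a plan gives two-sided, dimension-free guarantees for low-rank OT with any bounded cost. At fixed accuracy, the resulting dependence on the rank is exact, and it differs between Euclidean and general costs.

Two finer questions remain. We have not determined the logarithmic factors when $r\to\infty$ and $\varepsilon\to0$ together. In particular, for non-embeddable costs our uniform bound at fixed $r$ carries a factor $\sqrt{\log n}$, which we remove only when $L_r<L_{r-1}$. Also, Theorem 3 concerns the plug-in estimator, and we do not know whether another estimator can use $o(r\log r)$ samples for Euclidean costs.

## Appendix A. Proof of Theorem 1

**Claim 1.** *Put $\beta=1$ if $\|\phi\|\le1$ and $\mathcal W$ is the unit ball. Put $\beta=2\log(3D)$ in the setting (3). With $\eta=\sqrt{\beta r\log r/n}$,*
$$\mathbb E\|\hat\mu-\mu\|_{\mathcal F}\le C\min\{\eta\,\ell(\eta),\ r\sqrt{\beta/n}\}.$$

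*Proof.* The class $\mathcal F$ contains the zero function. By symmetrization, it suffices to bound
$$\mathcal R=\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_i\epsilon_iF(x_i)$$
for fixed $x_1,\dots,x_n$ and independent uniform signs $\epsilon_i$.

*The second bound.* Maurer's inequality [21] states that if $\psi:\mathbb R^r\to\mathbb R$ is $1$-Lipschitz for the Euclidean norm, then for any class of $\mathbb R^r$-valued functions $v$,
$$\mathbb E\sup_v\sum_i\epsilon_i\psi(v(x_i))\le\sqrt2\,\mathbb E\sup_v\sum_{i,k}\epsilon_{ik}v_k(x_i).$$
Taking $\psi=\max$ and $Z=\sum_i\epsilon_i\phi(x_i)$ gives
$$\mathcal R\le\frac{\sqrt2\,r}{n}\Big(\mathbb E\sup_{w\in\mathcal W}\langle w,Z\rangle+2\sqrt n\Big).$$
For the unit ball, the expectation is at most $\sqrt n$. For $\mathcal W_D$, the Hölder and Khintchine inequalities bound it by $D^{1/\beta}\,\mathbb E\|Z\|_{L^\beta(\nu)}\le C\sqrt{\beta n}$.

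*The first bound.* Fix $\sigma\in(0,1]$. For each $w\in\mathcal W$ we construct a random function $\tilde h_w$ on the sample. It is a fixed function of a seed with law $P_w$, and it has two properties:

(i) For each $i$, $\tilde h_w(x_i)-\langle w,\phi(x_i)\rangle$ is centered and sub-Gaussian with variance proxy $\sigma^2$.

(ii) $\int(dP_w/dP_0)^2\,dP_0\le e^{\beta/\sigma^2}$.

For the unit ball, project $w$ onto the span of the $\phi(x_i)$. Let the seed be $w+\sigma G$, with $G$ standard Gaussian on that span, and put $\tilde h_w=\langle w+\sigma G,\phi\rangle$. Both properties follow directly.

For $\mathcal W_D$, consider the law on $\{\pm1\}\times\mathcal Y$ that gives $(s,dy)$ the mass
$$\Big((s\,w(y))_++\tfrac12(1-\|w\|_{L^1(\nu)})\Big)\,\nu(dy).$$
Under it, $s\,c(x,y)$ has mean $\langle w,\phi(x)\rangle$. Its density relative to the law for $w=0$ is at most $2D+1\le3D$. Let the seed consist of $\lceil\sigma^{-2}\rceil\le2\sigma^{-2}$ independent draws, and let $\tilde h_w$ be the average of $s\,c(\cdot,y)$ over them. Hoeffding's lemma gives (i), and the density bound gives (ii).

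Now take $F=F_{w,g}$. Using independent seeds and independent standard Gaussians $\gamma_k$, put
$$\tilde F=\max_k\big(\tilde h_{w_k}+g_k+\sigma\gamma_k\big).$$
Let $P_F$ be the joint law of the seeds and the perturbed offsets $g_k+\sigma\gamma_k$. Let $P_*$ be this law for $w=0$ and $g=0$. Then
$$\int(dP_F/dP_*)^2\,dP_*\le e^{r(\beta+4)/\sigma^2}.$$
By (i), $\mathbb P(|\tilde F(x_i)-F(x_i)|>u)\le2re^{-u^2/(4\sigma^2)}$. Integrating this tail gives $\mathbb E\|\tilde F-F\|^2_{L^2(\hat\mu)}\le4\sigma^2\log(2er)$.

For $t\in(0,1]$, choose $\sigma^2=t^2/(32\log(2er))$. By Markov's inequality, the event $E_F=\{\|\tilde F-F\|_{L^2(\hat\mu)}\le t/2\}$ has $P_F(E_F)\ge1/2$. By Cauchy–Schwarz,
$$P_*(E_F)\ge\tfrac14e^{-r(\beta+4)/\sigma^2}.$$
The events $E_F$ are disjoint for functions at mutual distance greater than $t$. Hence the $L^2(\hat\mu)$ covering numbers of $\mathcal F$ satisfy $\log N(t)\le C\beta r\log r/t^2$.

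If $\eta<1$, Dudley's entropy bound gives
$$\mathcal R\le4\eta+\frac{12}{\sqrt n}\int_\eta^1\sqrt{\log N(t)}\,dt\le C\eta\,\ell(\eta).$$
If $\eta\ge1$, the bound follows from $\mathcal R\le1$. ∎

**Proof of (c).** We first note that
$$|L_r(\mu,\nu)-L_r(\mu',\nu)|\le\mathrm{TV}(\mu,\mu').\tag{4}$$
To see this, take a Markov kernel that sends $\mu$ to $\mu'$ and moves total mass $\mathrm{TV}(\mu,\mu')$, and apply it to every $\mu_k$. The same holds for the other marginal. Changing one of the $2n$ observations thus changes $\hat L_r$ by at most $1/n$, and McDiarmid's inequality gives the concentration bound.

Next fix a population plan and put $h_k=\int c(\cdot,y)\,d\nu_k(y)\in[0,1]$. Generate $x_i$ by drawing a label $a_i\sim\lambda$ and then $x_i\sim\mu_{a_i}$. The labels split $\hat\mu$ into pieces with masses $\hat\lambda_k$. Moving mass $\frac12\|\hat\lambda-\lambda\|_1$ between the pieces restores the weights $\lambda_k$. Therefore
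$$L_r(\hat\mu,\nu)\le\frac1n\sum_ih_{a_i}(x_i)+\frac12\|\hat\lambda-\lambda\|_1 .$$
The first term has mean equal to the cost of the plan, and $\mathbb E\|\hat\lambda-\lambda\|_1\le\sqrt{r/n}$. So $\mathbb EL_r(\hat\mu,\nu)\le L_r+\frac12\sqrt{r/n}$. Repeating the argument for $\nu$, conditionally on $\hat\mu$, completes the proof. ∎

**Proof of (b).** Take a plan for either $(\mu,\nu)$ or $(\hat\mu,\hat\nu)$. Apply Theorem 2 to each marginal, with the unit ball as test set. This gives a plan for the other pair with the same weights. In trace norm, the two cross-covariance operators differ by at most
$$\sum_k\lambda_k\big(\|m_1(\mu_k)-m_1(\mu'_k)\|+\|m_2(\nu_k)-m_2(\nu'_k)\|\big)\le\|\hat\mu-\mu\|_{\mathcal F_1}+\|\hat\nu-\nu\|_{\mathcal F_2},$$
where $\mathcal F_1,\mathcal F_2$ are the classes built from $\phi_1,\phi_2$. The right side does not depend on the plan, so it bounds the Hausdorff distance. Now use Claim 1 and (2). ∎

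**Proof of (a).** Use the embedding (3). Given a plan for $(\mu,\nu)$, replace its $\mu_k$ by the $\mu_k'$ of Theorem 2. If $\lambda_k\ge1/D$, the cost of component $k$ changes by at most $\mathrm{MMD}_{\mathcal W_D}(\mu_k,\mu_k')$. The other components have total weight at most $r/D$. The same argument applies with $\mu$ and $\mu'$ exchanged, so
$$|L_r(\mu,\nu)-L_r(\mu',\nu)|\le\|\mu-\mu'\|_{\mathcal F}+r/D.\tag{5}$$

Use (5) to pass from $(\mu,\nu)$ to $(\hat\mu,\nu)$. Then condition on $\hat\mu$ and pass to $(\hat\mu,\hat\nu)$, using the feature map $y\mapsto c(\cdot,y)\in L^2(\hat\mu)$. Claim 1 applies to both steps because the two samples are independent.

If $\eta_2\ge 1$, the first bound is trivial. Otherwise take $D=r/\eta_2$. Then $\log r\le\beta\le C\,\ell(\eta_2)\log r$, so $\eta_2\le\eta\le C\eta_2\ell(\eta_2)^{1/2}$, and the first bound follows. Taking $D=rn$ gives the second.

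Finally suppose $\Delta>0$. Merging components $k$ and $l$ changes a plan by
$$-\frac{\lambda_k\lambda_l}{\lambda_k+\lambda_l}(\mu_k-\mu_l)\otimes(\nu_k-\nu_l),$$
and so changes its cost by at most $2\lambda_k$. Consider any pair of marginals with $L_{r-1}-L_r\ge\Delta/2$. Every plan for that pair within $\Delta/4$ of optimal must then have all weights at least $\Delta/8$.

By the bounds already proved and McDiarmid's inequality, this gap holds at both $(\hat\mu,\nu)$ and $(\hat\mu,\hat\nu)$, except with probability exponentially small in $n$. (For $r=2$, use that the plug-in estimates of $L_1$ are unbiased.) On that event, both uses of (5) hold with $D=8/\Delta$ and without the term $r/D$. The second bound of Claim 1 finishes the proof. ∎

## Appendix B. Proof of the representer theorem

Let $\mathcal P$ be the set of measurable maps $f$ from $\mathcal X$ to the probability simplex in $\mathbb R^r$. It is convex and weakly compact in $L^2(\mu';\mathbb R^r)$. So is the nonempty subset $\mathcal P_\lambda$ defined by $\int f_k\,d\mu'=\lambda_k$ for all $k$. Each $f\in\mathcal P_\lambda$ defines components $\mu'_k=f_k\mu'/\lambda_k$.

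For $w\in\mathcal W^r$, put $h_k=\langle w_k,\phi\rangle$ and
$$\Phi(f,w)=\sum_k\Big(\lambda_k\int h_k\,d\mu_k-\int f_kh_k\,d\mu'\Big).$$
Then $\max_w\Phi(f,w)=\sum_k\lambda_k\mathrm{MMD}_{\mathcal W}(\mu_k,\mu_k')$. The function $\Phi$ is affine and weakly continuous in each argument, so Sion's minimax theorem gives $\min_f\max_w\Phi=\max_w\min_f\Phi$.

Fix $w$. A second application of Sion's theorem gives
$$\begin{aligned}
\max_{f\in\mathcal P_\lambda}\sum_k\int f_kh_k\,d\mu'&=\max_{f\in\mathcal P}\inf_{g\in\mathbb R^r}\Big[\sum_k\int f_k(h_k+g_k)\,d\mu'-\lambda\cdot g\Big]\\
&=\inf_{g\in\mathbb R^r}\Big[\int F_{w,g}\,d\mu'-\lambda\cdot g\Big].
\end{aligned}$$
The last bracket is unchanged when a constant is added to all $g_k$, so we may assume $\max_kg_k=0$. Since $|h_k|\le1$, raising any $g_k<-2$ to $-2$ leaves $F_{w,g}$ unchanged and lowers the bracket. We may thus restrict to $F_{w,g}\in\mathcal F$.

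Since $h_k+g_k\le F_{w,g}$, we obtain
$$\min_{f\in\mathcal P_\lambda}\Phi(f,w)=\sup_g\Big[\sum_k\lambda_k\int(h_k+g_k)\,d\mu_k-\int F_{w,g}\,d\mu'\Big]\le\|\mu-\mu'\|_{\mathcal F}.$$
This holds for every $w$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 3

In this appendix and the next, we work with a reward $R:\mathcal X\times\mathcal Y\to[0,1]$. We write $V_r(\mu,\nu)$ for the supremum of $\int R\,d\pi$ over rank-$r$ plans. The notation $o(1)$ refers to $r\to\infty$.

**Codes.** Let $Q=128^2$. We use the following consequence of the Garcia–Stichtenoth tower [22]. For every $g=128^i$ with $i\ge1$, there is a function field over $\mathbb F_Q$ of genus at most $g$ that has a rational place $P_\infty$ and at least $127g$ other rational places.

Fix a set $\Omega$ of $127g$ of these other places. Let $A=\mathcal L(2gP_\infty)$ and $B=\mathcal L(4gP_\infty)$ be Riemann–Roch spaces. We need only these standard properties:

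- $A$ and $B$ are $\mathbb F_Q$-subspaces of a field, and $A\cdot A\subset B$.
- $Q^{g+1}\le|A|\le Q^{2g+1}$ and $|B|\le Q^{4g+1}$.
- A nonzero element of $B$ vanishes at no more than $4g$ places of $\Omega$.

Take the largest $g$ with $Q^{6g+2}\le r$. Then $|A||B|\le r$ and $|A|\ge r^{1/768}$. Choose an integer $J$ such that $K=J|A||B|$ lies in $[512r,513r]$, and put $b=K/r$.

**The instance.** Let $\mu,\nu$ be uniform on $\mathcal X=\mathcal Y=[J]\times A\times A\times B$, a set of size $M=K|A|$. For $x=(j,u,f,h)$ and $y=(j',u',f',h')$, put
$$\delta_{xy}=h'-h-(u'-u)(f'-f)\in B,\qquad R(x,y)=\mathbf 1[j=j']\,\frac{|\{P\in\Omega:\delta_{xy}(P)=0\}|}{|\Omega|}.$$
Write $x\sim y$ if $j=j'$ and $\delta_{xy}=0$. Then
$$\mathbf 1[x\sim y]\le R(x,y)\le\mathbf 1[x\sim y]+4/127 .$$

Using an orthonormal basis indexed by $[J]\times\Omega\times\mathbb F_Q^3$, define
$$\phi_1(x)=\frac1{\sqrt{|\Omega|}}\sum_{P\in\Omega} e_{j,P,u(P),f(P),h(P)},$$
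$$\phi_2(y)=\frac1{Q\sqrt{|\Omega|}}\sum_{P\in\Omega}\ \sum_{a,a'\in\mathbb F_Q}e_{j',P,\,a,\,a',\,h'(P)-(u'(P)-a)(f'(P)-a')}.$$
These are injective maps into the unit sphere, and $\langle\phi_1(x),\phi_2(y)\rangle=R(x,y)/Q$. Hence
$$\tfrac14\|\phi_1(x)-\phi_2(y)\|^2=\tfrac12-R(x,y)/(2Q).\tag{6}$$

**Claim 2.** *$V_r(\mu,\nu)\le1/10$.*

*Proof.* We first show that distinct $x_1,x_2$ have at most $|A|$ common neighbors. We may assume they share the index $j$. A common neighbor is determined by $(u',f')$, which must satisfy
$$u'(f_2-f_1)+f'(u_2-u_1)=h_2-h_1+u_2f_2-u_1f_1 .$$
If $(u_1,f_1)=(u_2,f_2)$, then $h_1\ne h_2$ and there is no solution. Otherwise one of $u',f'$ determines the other.

Now take a rank-$r$ plan and put $\theta_k=(\mu_k\otimes\nu_k)(x\sim y)$. The atoms of $\mu_k$ and $\nu_k$ have mass at most $1/(\lambda_kM)$. By Cauchy–Schwarz,
$$\theta_k^2\le\sum_{x_1,x_2}\mu_k(x_1)\mu_k(x_2)\,\nu_k\{y:x_1\sim y,\ x_2\sim y\}\le\frac{1+|A|}{\lambda_kM}\le\frac2{\lambda_kK}.$$
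So $\sum_k\lambda_k\theta_k\le\sqrt{2r/K}\le1/16$. Finally, $1/16+4/127<1/10$. ∎

**Claim 3.** *For $n=\lfloor10^{-7}r\log r\rfloor$, we have $\mathbb EV_r(\hat\mu,\hat\nu)\ge1/4-o(1)$.*

*Proof.* For each of the $M$ tuples $\rho=(j,u,u',z)\in[J]\times A\times A\times B$, define
$$S_\rho=\{(j,u,f,(u'-u)f+z):f\in A\},\qquad T_\rho=\{(j,u',f,(u'-u)f+z):f\in A\}.$$
Then $R=1$ on $S_\rho\times T_\rho$, and $\mu(S_\rho)=\nu(T_\rho)=1/K$.

Each $x$ lies in $S_\rho$ for exactly $|A|$ tuples $\rho$, one for each $u'$. For two distinct such tuples, the sets $S_\rho$ meet only in $x$, and the sets $T_\rho$ are disjoint. The symmetric statement holds for each $y$.

*Weights.* First use independent $\mathrm{Poisson}(n)$ sample sizes. The counts $N_x,N'_y$ are then independent $\mathrm{Poisson}(n/M)$ variables. Put $s=n/r$ and
$$w_\rho=b^{N(S_\rho)+N'(T_\rho)}\,e^{-2(b-1)n/K}.$$
This is the likelihood ratio for multiplying the intensity on $S_\rho$ and $T_\rho$ by $b$. Under the tilted law, $N(S_\rho)$ and $N'(T_\rho)$ are independent $\mathrm{Poisson}(s)$ variables. Also $\mathbb Ew_\rho=1$ and
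$$\mathbb Ew_\rho w_{\rho'}=\exp\Big((b-1)^2n\big[\mu(S_\rho\cap S_{\rho'})+\nu(T_\rho\cap T_{\rho'})\big]\Big).$$
Let $w(x)$ be the average of $w_\rho$ over the tuples with $x\in S_\rho$. Our choice of $n$ gives $e^{2bs}\le|A|^{1/2}$, so
$$\mathbb Ew(x)^2\le e^{2bs}/|A|+e^{bs/|A|}=1+o(1).\tag{7}$$

*Selection.* Given the counts, select $Z_\rho\sim\mathrm{Poisson}(rw_\rho/(2M))$ copies of each $\rho$, independently. The average of all $w_\rho$ equals the average of all $w(x)$, which tends to $1$ in $L^2$ by (7). Hence the total number of copies, divided by $r$, tends to $1/2$ in probability. In particular, there are at most $r-1$ copies with probability $1-o(1)$.

Let $Z(x)$ and $Z'(y)$ be the numbers of copies that cover $x$ and $y$. Assign each covered observation to one copy covering it. Within each copy, keep as many observations as possible subject to equal numbers on the two sides. The total number $\Lambda$ kept on each side satisfies
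$$\Lambda\ge\sum_\rho Z_\rho\min\{N(S_\rho),N'(T_\rho)\}-\sum_xN_x(Z(x)-1)_+-\sum_yN'_y(Z'(y)-1)_+ .$$

By tilting, the first sum has mean $\frac r2\mathbb E\min\{\xi,\xi'\}$, where $\xi,\xi'$ are independent $\mathrm{Poisson}(s)$ variables. This is at least $\frac r2(s-\sqrt s)=n(\frac12-o(1))$.

Given the counts, $Z(x)$ is Poisson with mean $w(x)/(2b)$, and $(Z-1)_+\le Z(Z-1)/2$. Adding one observation at $x$ multiplies $w(x)$ by $b$. The Poisson identity $\mathbb E[N_xG(N)]=\frac nM\mathbb E[G(N+e_x)]$ therefore gives
$$\mathbb E\big[N_x(Z(x)-1)_+\big]\le\frac{\mathbb E[N_xw(x)^2]}{8b^2}=\frac n{8M}\,\mathbb Ew(x)^2 .$$
By (7), the second sum has mean at most $n(\frac18+o(1))$. By symmetry, so does the third. Thus $\mathbb E\Lambda\ge n(\frac14-o(1))$.

*Returning to $n$ samples.* On each side, realize the Poisson sample and the $n$-sample as initial segments of one i.i.d. sequence. Discard the observations with index above $n$ and rebalance the copies. This lowers $\mathbb E\Lambda$ by at most $2\sqrt n$, and now $\Lambda\le n$.

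If there are at most $r-1$ copies, use each nonempty copy as a component. Put all remaining observations in one further component. The resulting plan has reward at least $\Lambda/n$, which proves the claim. ∎

By (6) and Claims 2 and 3, $L_r-\mathbb E\hat L_r\ge1/(16Q)$ for large $r$.

It remains to reduce the dimension. There are at most $2M\le1026r^2$ feature vectors. The Johnson–Lindenstrauss lemma maps them to $\mathbb R^d$ with $d\le C\log r$, multiplying all squared norms and squared distances by factors in $[1-1/(64Q),1]$. This changes each of $L_r$ and $\hat L_r$ by at most $1/(64Q)$. The remaining gap is at least $1/(32Q)=2^{-19}$. ∎

## Appendix D. Proof of Theorem 4

**The instance.** Let $q=32$. Choose $t$ with $q^t<r\le q^{t+1}$, and put $d=2t+6$. Let $U$ be uniform on $\mathcal X=\mathbb F_q^d\setminus\{0\}$, and let $\nu$ be uniform on $\mathcal Y=\mathbb F_q^d$. Take $R(x,y)=\mathbf 1[x\cdot y=0]$ and $c=1-R$, so that $L_r=1-V_r$.

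For a nontrivial additive character $\chi$, we have $R(x,y)=\frac1q\sum_{a\in\mathbb F_q}\chi(a\,x\cdot y)$. For $a\neq0$, the matrix $(\chi(a\,x\cdot y))_{x,y}$ has operator norm at most $q^{d/2}$. Thus each component of a plan for $(U,\nu)$ has average reward at most
$$\frac1q+q^{d/2}\|\mu_k\|_2\|\nu_k\|_2\le\frac1q+\frac{2q^{-d/2}}{\lambda_k}.$$
Summing with weights $\lambda_k$ gives
$$V_r(U,\nu)\le1/q+2rq^{-d/2}\le1/q+2/q^2.\tag{8}$$

**Two priors.** For a uniformly random $t$-dimensional subspace $H$, let $U_H$ be the uniform distribution on $H\setminus\{0\}$. Then $\mathbb EU_H=U$. Using independent subspaces, define the random probability measures
$$\sigma^{(0)}=\frac1qU_H+\Big(1-\frac1q\Big)U,\qquad\sigma^{(1)}=\frac1{q^2}\sum_{l=1}^{q^2}U_{H_l}.$$
As random vectors, both have mean $U$ and covariance $q^{-2}\operatorname{Cov}(U_H)$.

Let $G=q^{t-2}$. Under prior $i\in\{0,1\}$, set
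$$\mu=\frac12U+\frac1{2G}\sum_{a=1}^G\sigma_a,$$
where the $\sigma_a$ are independent copies of $\sigma^{(i)}$.

Under prior $0$, $\mathrm{TV}(\mu,U)\le1/(2q)$. So (4) and (8) give $V_r(\mu,\nu)\le2/q=1/16$.

Under prior $1$, $\mu\ge\frac12q^{-t}\sum_{l\le q^t}U_{H_l}$. Put $T_l=H_l^\perp\setminus\bigcup_{l'<l}H_{l'}^\perp$. For each nonempty $T_l$, form the component $U_{H_l}\otimes\nu(\cdot\mid T_l)$ with weight $\nu(T_l)/2\le q^{-t}/2$. These components have reward $1$, and one further component absorbs the remaining mass. The rank is at most $q^t+1\le r$.

Each $y$ lies in $H^\perp$ with probability at least $q^{-t}/2$. Therefore
$$\mathbb E_1V_r(\mu,\nu)\ge\tfrac12\,\mathbb E\,\nu\Big(\bigcup_lH_l^\perp\Big)\ge\tfrac12(1-e^{-1/2})>3/16 .$$
The two prior means of $L_r$ thus differ by at least $1/8$.

**Claim 4.** *For $n=\lfloor t^2q^{t-10}/2\rfloor$, the laws of the sample under the two priors have total variation distance $o(1)$.*

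*Proof.* It suffices to compare Poisson processes with intensity $2n\mu=nU+\frac nG\sum_a\sigma_a$. Such a process supplies $n$ i.i.d. observations from $\mu$ with probability $1-o(1)$.

Change the laws of $\sigma_1,\dots,\sigma_G$ one at a time. At each step, the other $\sigma_a$ only add independent points, which cannot increase total variation. So it suffices to prove a bound of $o(1/G)$ for a process with intensity $nU+\frac nG\sigma$, under $\sigma\sim\sigma^{(0)}$ and $\sigma\sim\sigma^{(1)}$.

Let $Z_\sigma$ be the likelihood ratio of this process relative to intensity $nU$. Put $\langle\sigma,\sigma'\rangle=\sum_x\sigma(x)\sigma'(x)/U(x)$. Under intensity $nU$,
$$\mathbb EZ_\sigma Z_{\sigma'}=\exp\big(nG^{-2}\langle\sigma,\sigma'\rangle\big).$$
Let $\bar Z_i$ be the average of $Z_\sigma$ over $\sigma\sim\sigma^{(i)}$. Expanding the exponential gives
$$\mathbb E(\bar Z_1-\bar Z_0)^2=\sum_{p\ge0}\frac{(nG^{-2})^p}{p!}\,\big\|\mathbb E(\sigma^{(1)})^{\otimes p}-\mathbb E(\sigma^{(0)})^{\otimes p}\big\|^2 .$$
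The terms with $p\le2$ vanish, because the means and covariances agree.

Let $\sigma,\sigma'$ be independent copies of $\sigma^{(i)}$, and let $H,H'$ be independent. Then $\langle\sigma,\sigma'\rangle$ is a convex combination of copies of $\langle U_H,U_{H'}\rangle$ and of its mean, which is $1$. By Jensen's inequality,
$$\|\mathbb E\sigma^{\otimes p}\|^2=\mathbb E\langle\sigma,\sigma'\rangle^p\le\mathbb E\langle U_H,U_{H'}\rangle^p .$$
With $W=nG^{-2}\langle U_H,U_{H'}\rangle$, it follows that
$$\mathbb E(\bar Z_1-\bar Z_0)^2\le4\sum_{p\ge3}\frac{\mathbb EW^p}{p!}\le\mathbb E[W^3e^W].$$

Put $j=\dim(H\cap H')$. If $j=0$, then $W=0$. If $1\le j\le t$, then
$$W=\frac n{G^2}\cdot\frac{(q^d-1)(q^j-1)}{(q^t-1)^2}\le t^2q^{j-t}\le j^2,$$
where the last step uses that $u^2q^{-u}$ is decreasing for $u\ge1$.

The space $H$ has at most $4q^{j(t-j)}$ subspaces of dimension $j$. Each lies in $H'$ with probability at most $q^{-j(d-t)}\le q^{-jt}$. So the intersection has dimension $j$ with probability at most $4q^{-j^2}$. Consequently
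$$\mathbb E[W^3e^W]\le4t^6q^{-3t}\sum_{j\ge1}q^{3j}(e/q)^{j^2}\le Ct^6q^{-3t}.$$
Each step therefore contributes at most $Ct^3q^{-3t/2}=o(1/G)$ in total variation. ∎

The sample size in Claim 4 is at least $c_0r\log^2r$ for some absolute $c_0>0$. Smaller samples are covered by discarding observations, and samples from the known $\nu$ carry no information.

We may clip $\tilde L$ to $[0,1]$. By Claim 4, its means under the two priors then differ by $o(1)$. Hence
$$\mathbb E_0|\tilde L-L_r|+\mathbb E_1|\tilde L-L_r|\ge|\mathbb E_0L_r-\mathbb E_1L_r|-o(1)\ge1/8-o(1).$$
The worst-case risk is at least $1/16-o(1)$, which exceeds $1/20$ for large $r$. ∎
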